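# Hybrid Invariant Kalman Filters for Landmark-Aided Inertial Navigation: Global Exponential Stability on Bounded Motions and the Failure of Rigid Attitude Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether resets can make the invariant extended Kalman filter (IEKF) on $SE_2(3)$ globally convergent when three or more non-collinear landmarks are measured. For resets that rotate the estimate and its covariance together, the answer is negative for every landmark set and every constant tuning. On a sufficiently large circular motion, the bias-free filter has an open set of initial estimates and covariances from which its body-frame velocity stays reversed forever, whatever the reset rule. A projection in the covariance metric gives a positive answer for every constant tuning. On bounded motions with a known speed bound, it makes the IEKF with gyro and accelerometer biases globally exponentially stable and robust to small noise. No auxiliary observer is used, and after finitely many jumps the algorithm is the ordinary IEKF. A sampled version is given for exact, bias-free measurements.

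## I. INTRODUCTION

Vehicles operating without satellite positioning often estimate their attitude, velocity and position from an inertial measurement unit (IMU) and observations of known landmarks. The IEKF [2], [3] is widely used for this task, since one Riccati equation turns the sensor covariances into all of its gains. Barrau and Bonnabel [2] proved that it is locally stable. Bias states [4], larger symmetry groups [5] and iterated updates [6] have since been added, with local guarantees or numerical evidence. Occasional divergence from large initial errors has been observed for a related invariant filter [7].

Nonlinear observers offer stronger guarantees. Wang and Tayebi [1] obtained global exponential stability by resetting the attitude estimate near the undesired equilibria. Later designs address intermittent measurements [8], bearings [9] and position aiding [10]. These designs give up the full Kalman gain. In [1], for instance, the attitude loop has a scalar gain and takes no information from the translational errors. A global observer can also be run alongside a Kalman filter, to supply its linearization point [11] or to reinitialize it [12], at the cost of a second estimator.

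In the present work, we ask whether the resetting idea of [1] can be applied to the IEKF itself. Throughout, three or more non-collinear landmarks are measured together and the tuning is constant. The contributions are the following.

1. Resets of the kind used in [1] fail for *every* landmark set and *every* tuning. On a large enough circle, the bias-free IEKF has an invariant set of estimates and covariances, with nonempty interior, on which the velocity is reversed. This set survives bounded noise, fast sampling, and even resets to the true attitude.
2. A different reset succeeds for every tuning, on bounded motions with a known speed bound. It leaves the differential equations of the fifteen-state IEKF unchanged and gives global exponential stability with finitely many jumps. Boundedness of the Riccati matrix is proved, not assumed. Unlike in the biased case of [1], the constants do not depend on the initial estimate.
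3. For exact, bias-free measurements on the same motions, this reset makes the continuous-discrete filter of [2] globally exponentially stable, for sampling intervals bounded above and below.

Several ingredients are classical. Projection in the covariance metric is used in adaptive control [13] and constrained filtering [14]. Evaluating coefficients at measured variables underlies state-affine observers [15], and weighted scaling of the Riccati equation comes from high-gain filtering [16]. Residual-triggered resets of linear observers appear in [17].

Section II collects preliminary material. Section III presents the negative result, and Sections IV and V present the hybrid filters. Proofs are given in the Appendix.

## II. PRELIMINARY MATERIAL

### A. Notations

We write $x^\times y=x\times y$ and $\|x\|_Y^2=x^\top Yx$. The Frobenius norm is $\|\cdot\|_F$. For $R\in SO(3)$, $v,p\in\mathbb R^3$ and $\xi=(\xi_R,\xi_v,\xi_p)\in\mathbb R^9$, let

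$$
X=\mathcal T(R,v,p)=\begin{bmatrix}R&v&p\\0&1&0\\0&0&1\end{bmatrix},\quad
\xi^\wedge=\begin{bmatrix}\xi_R^\times&\xi_v&\xi_p\\0&0&0\\0&0&0\end{bmatrix},\quad
\mathrm{Ad}_X=\begin{bmatrix}R&0&0\\v^\times R&R&0\\p^\times R&0&R\end{bmatrix}.
$$

The matrices $X$ form the group $SE_2(3)$, and $(\mathrm{Ad}_X\xi)^\wedge=X\xi^\wedge X^{-1}$.

### B. Hybrid Systems Framework

Hybrid solutions are understood as in [18]. They may flow in a set $\mathcal F$ and jump from a set $\mathcal J$, and are indexed by the time $t$ and the number of jumps $j$. Decay rates are stated with respect to $t$.

### C. Continuous Riccati Equation

**Lemma 1** ([19], [20]). *Let $A(t)$, $V(t)\ge0$ and $S(t)\ge0$ be bounded and piecewise continuous on $[0,t_f)$, and let*
$$\dot P=AP+PA^\top+V-PSP,\qquad P(0)>0.$$
*Suppose there are $\tau,\alpha>0$ such that, on every subinterval $[t,t+\tau]$, all solutions of $\dot\xi=A\xi$ and $\dot\chi=-A^\top\chi$ satisfy*
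$$\int_t^{t+\tau}\xi^\top S\xi\ge\alpha\|\xi(t)\|^2,\qquad\int_t^{t+\tau}\chi^\top V\chi\ge\alpha\|\chi(t)\|^2.\tag{1}$$
*Then $p_mI\le P\le p_MI$, where $p_m,p_M>0$ depend only on $\tau$, $\alpha$, $P(0)$ and the coefficient bounds. If $t_f=\infty$, the difference of any two positive definite solutions tends to zero.*

### D. Kinematics and Measurements

The state $X=\mathcal T(R,v,p)$ obeys
$$\dot R=R\omega^\times,\qquad\dot v=\mathsf g+Ra,\qquad\dot p=v,$$
abbreviated as $\dot X=f(X,\omega,a)$, where $\mathsf g$ is gravity. With known landmarks $p_1,\dots,p_n$, the measurements are
$$\omega_y=\omega+b_\omega+n_\omega,\quad a_y=a+b_a+n_a,\quad y_i=R^\top(p_i-p)+n_i.$$
The bias $b=(b_\omega,b_a)$ is constant. The inputs and noises are continuous, and each noise has norm at most $\nu$.

**Assumption 1.** The landmarks are not all on one line.

For an estimate $\hat X=\mathcal T(\hat R,\hat v,\hat p)$, the error $\tilde X=X\hat X^{-1}$ has components
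$$\tilde R=R\hat R^\top=\exp(\theta^\times),\quad\tilde v=v-\tilde R\hat v,\quad\tilde p=p-\tilde R\hat p,\qquad\|\theta\|\le\pi.$$

## III. THE BIAS-FREE IEKF WITH ATTITUDE RESETS

### A. Continuous and Sampled Filters

In this section $b=0$. A *tuning* consists of constant $3\times3$ matrices $Q_\omega,Q_a,N_1,\dots,N_n>0$ and $Q_p\ge0$. Let $z$ stack the innovations $z_i=p_i-\hat p-\hat Ry_i$, and let $C$ stack the matrices $[-p_i^\times\ \ 0\ \ I_3]$. Define
$$A=\begin{bmatrix}0&0&0\\\mathsf g^\times&0&0\\0&I_3&0\end{bmatrix},\qquad
\begin{aligned}\hat Q&=\mathrm{Ad}_{\hat X}\,\mathrm{blkdiag}(Q_\omega,Q_a,Q_p)\,\mathrm{Ad}_{\hat X}^\top,\\ \hat N&=\mathrm{blkdiag}(\hat RN_i\hat R^\top).\end{aligned}$$
The continuous right-invariant EKF is
$$\begin{aligned}\dot{\hat X}&=f(\hat X,\omega_y,a_y)+(Kz)^\wedge\hat X,\qquad K=PC^\top\hat N^{-1},\\
\dot P&=AP+PA^\top+\hat Q-K\hat NK^\top.\end{aligned}\tag{2}$$
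The sampled filter of [2] follows (2) with $K=0$ between samples. At each sample it applies
$$\hat X^+=\exp((Kz)^\wedge)\hat X,\quad P^+=(I-KC)P,\quad K=PC^\top(CPC^\top+\hat N)^{-1}.\tag{3}$$

The resets of [1] rotate the estimate about the weighted landmark centroid and leave the body-frame Riccati matrix unchanged. Place the origin at the center of rotation, which only conjugates the filter by a constant matrix. The corresponding operation is the *rigid attitude reset*
$$\hat X^+=X_q\hat X,\quad P^+=\mathrm{Ad}_{X_q}P\,\mathrm{Ad}_{X_q}^\top,\qquad X_q=\mathcal T(R_q,0,0).\tag{4}$$
We allow any rule for choosing the reset times and the rotations $R_q\in SO(3)$.

### B. An Undesired Invariant Set

For $\Omega>0$, let $c_0=(1,0,1)$, $u_0=(0,\Omega,0)$, $a_0=(-\Omega^2,0,0)$ and $\omega_0=(0,0,\Omega)$. Consider a steady turn of radius $L$ at height $L$:
$$R(t)=\exp(t\omega_0^\times),\qquad p=LRc_0,\qquad v=LRu_0.\tag{5}$$

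**Theorem 1.** *Let Assumption 1 hold, and fix any tuning, any $\Omega>0$ and any $\nu\ge0$. There exist $L_0,\bar c>0$ such that, for each $L\ge L_0$, there is a compact set $\mathcal U$ of pairs $(\hat X,P)$, with $P\ge0$ and with nonempty interior, for which the following holds on the motion (5).*

1. *Every solution of (2) that starts in $\mathcal U$, with or without resets (4), remains in $\mathcal U$. At all times,*
$$\|\hat R^\top\hat v+R^\top v\|\le\bar cL^{3/4},\qquad\|\tilde p\|\le\bar c,\qquad\|\tilde v\|\ge\Omega L.\tag{6}$$
2. *For exact measurements, the same holds after each update of the sampled filter with period $T$ and covariances $N_i/T$, with resets applied after updates, provided $T$ is small enough for the given $L$.*

*Proof.* See Appendix A.

**Remark 1.** Flying the circle backward changes the accelerometer and landmark readings, which have size $L$, only by terms of order one. For large $L$, the filter infers its angular velocity from these readings and attributes the remaining discrepancy to gyro noise. A reset (4) changes no body-frame quantity involved in this decision. One may therefore hold the attitude error below any positive tolerance while the velocity remains reversed.

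The set $\mathcal U$ restricts $P$ as well as $\hat X$. However, the filter produces such covariances by itself.

**Proposition 1.** *In the setting of Theorem 1, let the vehicle fly the circle backward, with exact measurements. Start (2) from the true state and any $P(0)>0$. Then $(\hat X,P)(t_1)\in\mathcal U$ for all sufficiently large $t_1$. If an impact missed by the accelerometer reverses the motion at such a time, the filter never recovers.*

*Proof.* See Appendix B.

**Remark 2.** Theorem 1 concerns the filter of [2]. We make no such claim for filters with bias states, or for variants that multiply $P$ by a Jacobian after each update [21]. The proof does not give a useful numerical value of $L_0$, and it uses accelerations that are large compared with gravity.

## IV. HYBRID IEKF DESIGN USING BIASED IMU MEASUREMENTS

### A. Filter and Error Dynamics

Add a constant $6\times6$ matrix $Q_b>0$ to the tuning. Let $G\in\mathbb R^{15\times15}$ have the first six columns of $\mathrm{Ad}_{\hat X}$ as its upper right $9\times6$ block, and zeros elsewhere. Set
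$$\bar A=\mathrm{blkdiag}(A,0)-G,\qquad\bar C=[C\ \ 0],\qquad\bar Q=\mathrm{blkdiag}(\hat Q,Q_b).$$
The IEKF with bias states, as in [4], is
$$\begin{aligned}\dot{\hat X}&=f(\hat X,\omega_y-\hat b_\omega,a_y-\hat b_a)+\Delta_X^\wedge\hat X,\qquad\dot{\hat b}=\Delta_b,\\
\dot P&=\bar AP+P\bar A^\top+\bar Q-K\hat NK^\top,\end{aligned}\tag{7}$$
where $(\Delta_X,\Delta_b)=Kz$ and $K=P\bar C^\top\hat N^{-1}$.

**Assumption 2.** The signals $p$ and $\omega$ are bounded, and $\|v\|\le\bar v$ for a known $\bar v>0$.

Let $\tilde b=b-\hat b$ and $e=(\theta,\tilde v,\tilde p,\tilde b)$. Without noise, and with $w=\mathrm{Ad}_{\hat X}(\tilde b,0)+\Delta_X$, differentiation gives
$$\dot{\tilde R}=-\tilde Rw_R^\times,\qquad\dot{\tilde v}=(I-\tilde R)\mathsf g-\tilde Rw_v,\qquad\dot{\tilde p}=\tilde v-\tilde Rw_p.$$
Let $J=\int_0^1\exp(-r\theta^\times)\,dr$. For $\|\theta\|<\pi$,
$$\dot\theta=-J^{-1}w_R,\qquad(I-\tilde R)\mathsf g=J^\top\mathsf g^\times\theta,\qquad z_i=-Jp_i^\times\theta+\tilde R^\top\tilde p.$$
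Hence $\dot e=F(\theta)e$ exactly, where
$$F(\theta)=\mathrm{blkdiag}(A_\theta,0)-\mathrm{blkdiag}(J^{-1},\tilde R,\tilde R,I_6)\,(G+KC_\theta).\tag{8}$$
Here $A_\theta$ is $A$ with $J^\top\mathsf g^\times$ in place of $\mathsf g^\times$, and $C_\theta$ stacks $[-Jp_i^\times\ \ 0\ \ \tilde R^\top\ \ 0]$. Since $F(0)=\bar A-K\bar C$,
$$\frac{d}{dt}\|e\|_{P^{-1}}^2=e^\top P^{-1}\big(E(\theta)-M\big)P^{-1}e,\tag{9}$$
where
$$M=\bar Q+K\hat NK^\top,\qquad E(\theta)=(F(\theta)-F(0))P+P(F(\theta)-F(0))^\top.$$

The matrix $M$ is positive definite. Indeed, $\chi^\top M\chi=0$ forces the velocity and bias components of $\chi$ to vanish, so $\chi$ lies in the range of $\bar C^\top$ by Assumption 1. It also forces $\bar CP\chi=0$, and therefore $\chi^\top P\chi=0$.

The function $\|e\|_{P^{-1}}$ cannot be measured. By (9), however, its decrease can be certified from $\theta$ alone.

### B. Hybrid Filter

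Let $(R_y,p_y)$ minimize $\sum_i\|p_i-p'-R'y_i\|^2$ over $R'\in SO(3)$ and $p'\in\mathbb R^3$. This pose has a closed form [22]. Under Assumptions 1 and 2 and for small $\nu$, it is continuous in $y$ and equals $(R,p)+O(\nu)$. Write $\tilde R_y=R_y\hat R^\top=\exp(\theta_y^\times)$ with $\|\theta_y\|\le\pi$, and $\tilde p_y=p_y-\tilde R_y\hat p$. For any $d>0$, define
$$\mu=\max\Big\{\|\theta_y\|,\ \frac{\|\tilde p_y\|}{d},\ \frac{\|\hat v\|}{4\bar v},\ 2\lambda_{\max}\big(M^{-1/2}E(\theta_y)M^{-1/2}\big)\Big\}.$$
The hybrid filter follows (7) on $\mathcal F=\{\mu\le1\}$. On $\mathcal J=\{\mu\ge1\}$ it jumps according to
$$\hat X^+=\mathcal T(R_y,v^*,p_y),\qquad\hat b^+=b^*,\qquad P^+=P,\tag{10}$$
where
$$(v^*,b^*)=\mathop{\arg\min}_{\|v'\|\le\bar v,\ b'\in\mathbb R^6}\|e_y(v',b')\|_{P^{-1}},\qquad e_y(v',b')=(\theta_y,\ v'-\tilde R_y\hat v,\ \tilde p_y,\ b'-\hat b).$$
This is a least-squares problem with one ball constraint. When the constraint is inactive, the reset corrects the velocity and biases by their regression on the pose residual.

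**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose $\hat X(t)$ is piecewise continuous, stays in a fixed compact set, and satisfies $\|\theta\|\le5/4$. Then $(\bar A,\bar Q,\bar C^\top\hat N^{-1}\bar C)$ satisfies (1), with $\tau$ and $\alpha$ independent of the path $\hat X$. For the nine-state filter, any $\tau>0$ may be used and the bound on $\theta$ is unnecessary.*

*Proof.* See Appendix C.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix any tuning, any $P(0)>0$ and any $d>0$. There exist $\kappa,\lambda,\gamma,\nu^*>0$ with the following property. For every $\nu\le\nu^*$, every bias and every initial estimate $(\hat X,\hat b)$, each maximal solution of (7), (10) is defined for all $t\ge0$, has finitely many jumps, and satisfies*
$$\|e(t,j)\|\le\kappa\exp(-\lambda t)\|e(0,0)\|+\gamma\nu.\tag{11}$$
*The constants depend on the motion only through the bounds in Assumption 2. When $b=0$, the same holds for (2), with the bias components deleted.*

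*Proof.* See Appendix D.

**Remark 3.** After its last jump, the filter runs (7) with the chosen covariances, so the global guarantee requires no retuning. In contrast with [1, Theorem 5], the constants are uniform over initial estimates and $\dot\omega$ need not be bounded. On the other hand, [1] does not require a known speed bound, and its bias-free results allow unbounded motions.

## V. HYBRID IEKF DESIGN USING SAMPLED LANDMARK MEASUREMENTS

Let $b=0$ and $\nu=0$. Suppose the landmarks are measured at times $t_k$, with $t_0=0$ and $0<T_m\le t_{k+1}-t_k\le T_M$. At each $t_k$, first apply (10), without bias components, if
$$\max\{\|\theta_y\|,\|\tilde p_y\|\}\ge\delta\qquad\text{or}\qquad\|\hat v\|\ge4\bar v.$$
Then apply the usual update (3).

**Theorem 3.** *In this setting, let Assumptions 1 and 2 hold, and fix any tuning and any $P(0)>0$. There exist $\delta^*,\kappa,\lambda>0$ such that, for every $\delta\in(0,\delta^*]$ and every initial estimate, the number of resets is finite and $\|e(t)\|\le\kappa\exp(-\lambda t)\|e(0)\|$.*

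*Proof.* See Appendix E.

## VI. CONCLUSIONS

No constant tuning, combined with any rule for rigid attitude resets, makes the bias-free IEKF almost globally convergent on all bounded motions. A projection in the covariance metric makes the IEKF globally exponentially stable for every constant tuning, including with IMU biases, on bounded motions with a known speed bound. The results are analytical, and no experiments are reported. The reset requires enough simultaneous landmarks to determine the pose, and removing this requirement is left for future work.

## APPENDIX

### A. Proof of Theorem 1

Put $s=L^{-1/8}$. On (5), $a=La_0-R^\top\mathsf g$. Thus, for some $m$ independent of $L$,
$$\|\omega_y\|\le m,\qquad\|a_y-La_0\|\le m,\qquad\|y_i+Lc_0\|\le m.\tag{12}$$
We take $m=\Omega+\|\mathsf g\|+\max_i\|p_i\|+\nu$ and construct a set that is invariant for *all* data satisfying (12).

**Step 1: coordinates.** Let $c=\hat R^\top\hat p/L$ and $u=\hat R^\top\hat v/L$. Represent $\xi\in\mathbb R^9$ by
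$$(\zeta_\theta,\zeta_u,\zeta_c)=(\hat R^\top\xi_R,\ \hat R^\top\xi_v/L,\ \hat R^\top\xi_p/L).$$
Let $\Delta=(\Delta_\theta,\Delta_u,\Delta_c)$ represent $Kz$ in this way, and in this proof put $w=\omega_y+\Delta_\theta$. Then $\dot{\hat R}=\hat Rw^\times$ and
$$\dot c=-\omega_y\times c+u+\Delta_c,\qquad\dot u=-\omega_y\times u+a_0+\Delta_u+O(s^8).\tag{13}$$

Write $W=\sum_iN_i^{-1}=\sigma^2c_0c_0^\top+\Lambda^\top\Lambda$, where $\sigma^{-2}=c_0^\top W^{-1}c_0$ and $\Lambda\in\mathbb R^{2\times3}$. Define $\phi=\Lambda(c-c_0)$ and
$$x_1=\tfrac12(\|c\|^2-2),\quad x_2=c\cdot u,\quad x_3=\|u\|^2-\Omega^2,\quad x_4=2a_0\cdot u-\ell^\top\phi,$$
with $\ell\in\mathbb R^2$ chosen below. The matrix $[c_0\ \ \Lambda^\top]$ is invertible, and $c_0,u_0,a_0$ are independent. Hence $(x,\phi)$ is a chart on a fixed small neighborhood $\mathcal N$ of the *reversed* state $(c,u)=(c_0,-u_0)$, where it vanishes. We write $dx_j$ and $d\phi$ for its differentials at $(c,u)$, applied to $(\zeta_c,\zeta_u)$.

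In $\hat Q$, a gyro perturbation $h$ acts by $\zeta=(h,u\times h,c\times h)$, which gives $dx_1=dx_2=dx_3=0$. At the reversed state it gives $d\phi=G_\phi h$ and $dx_4=G_4h$, where
$$G_\phi=\Lambda c_0^\times,\qquad G_4=-2a_0^\top u_0^\times-\ell^\top G_\phi.$$
The kernel of $G_\phi$ is spanned by $c_0$, and $G_4c_0=2\Omega^3\ne0$. Choose $\ell$ so that $G_4Q_\omega G_\phi^\top=0$. Set $q=G_4Q_\omega G_4^\top>0$ and $Q_\phi=G_\phi Q_\omega G_\phi^\top>0$.

With $k=c\times u$, define
$$\Theta=\frac{(k\cdot\zeta_u)c-(k\cdot\zeta_c)u}{\|k\|^2}+\frac{((k\times c)\cdot\zeta_c)\,k}{\|k\|^2\|c\|^2}.$$
This map has three properties.

- (a) If $(\zeta_u,\zeta_c)=(h\times u,h\times c)$, then $\Theta=h$. This follows by expanding $h$ in the basis $c,u,k$.
- (b) One has $\zeta_c-\Theta\times c=(dx_1)\,c/\|c\|^2$, by expansion in the orthogonal basis $c,k,k\times c$.
- (c) The vector $\zeta_u-\Theta\times u$ is a linear function of $dx_1,dx_2,dx_3$, since by (a) it vanishes on their common kernel.

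Introduce
$$\eta_1=\Big(\frac{dx_1}{s^7},\frac{dx_2}{s^5},\frac{dx_3}{s^3},\frac{dx_4}{s}\Big),\qquad\eta_2=\frac{d\phi}{s^4},\qquad\eta_3=\zeta_\theta+\Theta.$$
This defines an invertible map $\eta=Z\xi$, and
$$\|\zeta_c\|=O(s^7\|\eta_1\|+s^4\|\eta_2\|),\qquad\|\zeta_u\|+\|\zeta_\theta-\eta_3\|=O(s\|\eta_1\|+s^4\|\eta_2\|).\tag{14}$$
Let $\Sigma=ZPZ^\top$, partitioned into blocks $\Sigma_{ij}$ of sizes $4,2,3$. Finally, set
$$\bar x=(x_1/s^8,\ x_2/s^6,\ x_3/s^4,\ x_4/s^2),\qquad\bar\phi=\phi/s^8.$$

**Step 2: the set $\mathcal U$.** Let $\iota_1,\dots,\iota_4$ be the standard basis of $\mathbb R^4$, and let $A_0x=(x_2,x_3,x_4,0)$. This chain is controllable from $\iota_4$ and observable from $\iota_1$. Therefore
$$\mathcal R(\Pi):=A_0\Pi+\Pi A_0^\top+q\iota_4\iota_4^\top-\sigma^2\Pi\iota_1\iota_1^\top\Pi=0$$
has a solution $\Pi^*>0$ for which $F_*=A_0-\sigma^2\Pi^*\iota_1\iota_1^\top$ is Hurwitz. Let $YF_*+F_*^\top Y=-I$. For $r,\rho>0$, define $\mathcal U$ by $(c,u)\in\mathcal N$, $P\ge0$, and
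$$\begin{gathered}
\|\bar x\|_Y\le\rho,\qquad\|\bar\phi\|\le\rho,\\
\|Y^{1/2}(\Sigma_{11}-\Pi^*)Y^{1/2}\|_F\le r,\qquad\|\Sigma_{22}-Q_\phi^{1/2}\|_F\le r,\\
\|\Sigma_{12}\|_F\le s^4,\quad\|Y^{1/2}\Sigma_{13}\|_F\le s^4,\quad\|\Sigma_{23}\|_F\le s^7,\quad\operatorname{tr}\Sigma_{33}\le s^{13/4}.
\end{gathered}\tag{15}$$
For small $s$, this set is compact, has nonempty interior, and stays away from the boundary of $\mathcal N$. A reset (4) preserves $c$, $u$ and $\Sigma$, and hence $\mathcal U$. On $\mathcal U$,
$$c-c_0=O(s^8),\qquad u+u_0=O(s^2).\tag{16}$$
All $O(\cdot)$ bounds are uniform over $\mathcal U$ and (12). Their constants may depend on $r$ and $\rho$, but not on $s$.

**Step 3: the gains.** Put $B_i=-(\hat R^\top p_i)^\times$ and $\beta_i=\hat R^\top p_i-y_i-Lc_0$, so that $\hat R^\top z_i=L(c_0-c)+\beta_i$. Define
$$B=W^{-1}\sum_iN_i^{-1}B_i,\quad\beta=W^{-1}\sum_iN_i^{-1}\beta_i,\quad H=\sum_i(B_i-B)^\top N_i^{-1}(B_i-B).$$
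These quantities are bounded independently of $\rho$. By Assumption 1 and compactness of $SO(3)$, $H\ge\lambda_HI$ for a constant $\lambda_H>0$. Separating the weighted mean gives
$$\begin{aligned}
\|C\xi\|_{\hat N^{-1}}^2&=\|L\zeta_c+B\zeta_\theta\|_W^2+\|\zeta_\theta\|_H^2=|\mathsf C_1\eta|^2+\|\mathsf C_2\eta\|^2+\|\mathsf C_3\eta\|_H^2,\\
(C\xi)^\top\hat N^{-1}z&=\textstyle\sum_{i=1}^3(\mathsf C_i\eta)^\top\mathsf z_i.
\end{aligned}$$
Here
$$\begin{aligned}
\mathsf C_1\eta&=\sigma c_0^\top(L\zeta_c+B\zeta_\theta),&\mathsf z_1&=-\sigma\bar x_1+\sigma c_0^\top\beta+O(s^8),\\
\mathsf C_2\eta&=\Lambda(L\zeta_c+B\zeta_\theta),&\mathsf z_2&=-\bar\phi+\Lambda\beta,\\
\mathsf C_3\eta&=\zeta_\theta,&\mathsf z_3&=\textstyle\sum_i(B_i-B)^\top N_i^{-1}\beta_i.
\end{aligned}$$
By (14) and (16),
$$\begin{bmatrix}\mathsf C_1\\\mathsf C_2\\\mathsf C_3\end{bmatrix}=\begin{bmatrix}\sigma s^{-1}\iota_1^\top+O(s)&O(s^4)&O(1)\\O(s)&s^{-4}I+O(s^4)&O(1)\\O(s)&O(s^4)&I\end{bmatrix}.$$
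With $\mathsf K_i=\Sigma\mathsf C_i^\top$, the bounds (15) yield
$$[\mathsf K_1\ \mathsf K_2\ \mathsf K_3]=\begin{bmatrix}\sigma s^{-1}\Sigma_{11}\iota_1+O(s)&s^{-4}\Sigma_{12}+O(s)&O(s)\\O(s^3)&s^{-4}\Sigma_{22}+O(s^4)&O(s^4)\\\sigma s^{-1}\Sigma_{31}\iota_1+O(s^{13/4})&s^{-4}\Sigma_{32}+O(s^{13/4})&\Sigma_{33}+O(s^5)\end{bmatrix}.\tag{17}$$
The correction has coordinates $\eta(\Delta)=\sum_i\mathsf K_i\mathsf z_i$. Hence
$$\eta_1(\Delta)=\sigma s^{-1}\Sigma_{11}\iota_1\mathsf z_1+O(1),\quad\eta_2(\Delta)=s^{-4}\Sigma_{22}\mathsf z_2+O(s^3),\quad\eta_3(\Delta)=O(s^3).\tag{18}$$
In particular, $dx_j(\Delta)=O(s^{8-2j})$ and $w=O(1)$. Since $\Delta_\theta=\eta_3(\Delta)-\Theta(\Delta)$, properties (b) and (c) give
$$\Delta_c+\Delta_\theta\times c=O(s^3),\qquad\Delta_u+\Delta_\theta\times u=O(s^2).$$
Thus the correction acts, to leading order, as a change of the gyro reading:
$$\dot c=-w\times c+u+O(s^3),\qquad\dot u=-w\times u+a_0+O(s^2).\tag{19}$$

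**Step 4: the Riccati coefficients.** The transformed equation is
$$\dot\Sigma=\mathsf A\Sigma+\Sigma\mathsf A^\top+\mathsf Q-\mathsf K_1\mathsf K_1^\top-\mathsf K_2\mathsf K_2^\top-\mathsf K_3H\mathsf K_3^\top,\tag{20}$$
where $\mathsf Q=Z\hat QZ^\top$, and $\dot\eta=\mathsf A\eta$ whenever $\dot\xi=A\xi$. The latter equation reads
$$\dot\zeta_\theta=-w\times\zeta_\theta,\quad\dot\zeta_u=-w\times\zeta_u+O(s^8\|\zeta_\theta\|),\quad\dot\zeta_c=-w\times\zeta_c+\zeta_u.$$
The terms in $w$ cancel when inner products are differentiated. Using (19),
$$\begin{aligned}
\tfrac{d}{dt}dx_1&=dx_2+O(s^3\|\zeta_c\|),\\
\tfrac{d}{dt}dx_2&=dx_3+O(\|\zeta_c\|+s^3\|\zeta_u\|+s^8\|\zeta_\theta\|),\\
\tfrac{d}{dt}dx_3&=dx_4+O(\|\zeta_c\|+s^2\|\zeta_u\|+s^8\|\zeta_\theta\|),\\
\tfrac{d}{dt}dx_4&=O(\|\zeta_c\|+\|\zeta_u\|+s^8\|\zeta_\theta\|),\\
\tfrac{d}{dt}d\phi&=O(\|\zeta_c\|+\|\zeta_u\|).
\end{aligned}$$
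Since $\Theta$ commutes with a common rotation of its arguments,
$$\dot\eta_3=-w\times\eta_3+\Gamma(\zeta_u,\zeta_c)+O\big(s^2(\|\zeta_u\|+\|\zeta_c\|)+s^8\|\zeta_\theta\|\big).$$
Here $\Gamma$ is the derivative of $\Theta$ along $\dot c=u$, $\dot u=a_0$, $\dot\zeta_c=\zeta_u$, $\dot\zeta_u=0$.

The direction in which only $dx_4$ is nonzero is $(\zeta_u,\zeta_c)=(k,0)$. In this direction the two terms proportional to $u$ cancel, leaving
$$\Gamma(k,0)=-\frac{k\cdot(c\times a_0)}{\|k\|^2}\,c=-\frac{\|c\|^2(a_0\cdot u)-(a_0\cdot c)(c\cdot u)}{\|k\|^2}\,c=O(s^2).$$
Therefore $\Gamma=O(s^3\|\eta_1\|+s^4\|\eta_2\|)$. Together with (14), these estimates give
$$\mathsf A=\begin{bmatrix}s^{-2}A_0+O(s^{-1})&O(s^{-1})&O(s^3)\\O(s^{-3})&O(1)&0\\O(s^3)&O(s^4)&-w^\times+O(s^8)\end{bmatrix}.$$
By (a), a gyro perturbation does not enter $\eta_3$. The perturbations weighted by $Q_a$ and $Q_p$ enter $\zeta$ with the factor $s^8$. By (16) and the choice of $\ell$,
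$$\mathsf Q=\begin{bmatrix}s^{-2}q\iota_4\iota_4^\top+O(1)&O(s^{-3})&O(s^7)\\O(s^{-3})&s^{-8}Q_\phi+O(s^{-6})&O(s^4)\\O(s^7)&O(s^4)&O(s^{16})\end{bmatrix}.$$

**Step 5: invariance.** Substitute these matrices and (17) into (20). With $F_\Sigma=A_0-\sigma^2\Sigma_{11}\iota_1\iota_1^\top$, one obtains
$$\begin{aligned}
\dot\Sigma_{11}&=s^{-2}\big(\mathcal R(\Sigma_{11})+O(s)\big),&\dot\Sigma_{22}&=s^{-8}\big(Q_\phi-\Sigma_{22}^2+O(s^2)\big),\\
\dot\Sigma_{12}&=s^{-8}\big(-\Sigma_{12}\Sigma_{22}+O(s^5)\big),&\dot\Sigma_{13}&=s^{-2}\big(F_\Sigma\Sigma_{13}+O(s^{17/4})\big),\\
\dot\Sigma_{23}&=s^{-8}\big(-\Sigma_{22}\Sigma_{23}+O(s^{29/4})\big),&\operatorname{tr}\dot\Sigma_{33}&\le-\tfrac{\lambda_H}{3}(\operatorname{tr}\Sigma_{33})^2+O(s^7).
\end{aligned}\tag{21}$$
The last inequality uses $\operatorname{tr}(w^\times\Sigma_{33})=0$ and discards the nonpositive terms from $\mathsf K_1$ and $\mathsf K_2$.

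Next, (13), (16) and $a_0\cdot c_0=-\Omega^2$ give
$$\dot x_j=x_{j+1}+dx_j(\Delta)+O(s^8),\qquad j=1,2,3.$$
The quantities $\dot x_4-dx_4(\Delta)$ and $\dot\phi-d\phi(\Delta)$ are bounded on $\mathcal N$ independently of $\rho$. By (18),
$$\dot{\bar x}=s^{-2}\big(F_\Sigma\bar x+d_1+O(s)\big),\qquad\dot{\bar\phi}=s^{-8}\big(-\Sigma_{22}\bar\phi+d_2+O(s)\big),\tag{22}$$
where $d_1$ and $d_2$ are bounded independently of $\rho$.

We now choose $r$, $\rho$ and $s$, in that order. For $D=\Sigma_{11}-\Pi^*$, one has $\mathcal R(\Sigma_{11})=F_*D+DF_*^\top+O(\|D\|^2)$, so
$$\operatorname{tr}\big(YDY\mathcal R(\Sigma_{11})\big)=-\operatorname{tr}(DYD)+O(\|D\|^3).$$
Take $r$ small enough that this is negative for all $D\ne0$ allowed by (15), and that
$$YF_\Sigma+F_\Sigma^\top Y\le-\tfrac12I,\qquad\Sigma_{22}\ge\tfrac12Q_\phi^{1/2}.$$
For $D_2=\Sigma_{22}-Q_\phi^{1/2}\ne0$, it follows that
$$\operatorname{tr}\big(D_2(Q_\phi-\Sigma_{22}^2)\big)=-\operatorname{tr}\big(D_2(\Sigma_{22}+Q_\phi^{1/2})D_2\big)<0.$$
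Next take $\rho$ large enough that the linear terms of (22) dominate $d_1$ and $d_2$ on the first two boundaries in (15).

On the last four boundaries in (15), the restoring terms of (21) have orders $s^4,s^4,s^7,s^{13/2}$. The corresponding remainders have the smaller orders $s^5,s^{17/4},s^{29/4},s^7$. Hence, for small $s$, each of the eight quantities in (15) strictly decreases whenever it equals its bound. The Riccati equation preserves $P\ge0$, so $\mathcal U$ is forward invariant.

Finally, $\|\tilde p\|=L\|c-c_0\|$, $\|\tilde v\|=L\|u-u_0\|$ and $\hat R^\top\hat v+R^\top v=L(u+u_0)$. Thus (16) implies (6), which proves item 1.

**Step 6: sampling.** Fix $L$. After squaring the norms, write (15) as $h_i\le0$ with smooth functions $h_i$. By compactness, there is $\epsilon>0$ such that, for all data (12),
$$\dot h_i\le-\epsilon\quad\text{on }\ \mathcal U\cap\{h_i\ge-\epsilon\}.\tag{23}$$
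One propagation and update changes $(\hat X,P)$ by $T$ times the vector field (2), plus a uniform $O(T^2)$ term. For small $T$, it decreases each $h_i$ that is at least $-\epsilon$ and leaves the others negative. It also preserves $P\ge0$. This proves item 2. ∎

### B. Proof of Proposition 1

On the backward circle, $R(t)=\exp(-t\omega_0^\times)$, $p=LRc_0$ and $v=-LRu_0$. The data satisfy (12). With exact initialization the innovation vanishes, so $\hat X=X$ for every $P(0)$.

Let $P^\circ$ be a Riccati solution for which $(X,P^\circ)$ starts in the interior of $\mathcal U$. By (23), $h_i\le\max\{h_i(0),-\epsilon\}<0$ along it. By Lemmas 1 and 2, $P-P^\circ\to0$, so $(X,P)$ eventually stays in $\mathcal U$. After the impact, the motion is (5) up to a time shift, and Theorem 1 applies. ∎

### C. Proof of Lemma 2

Choose $\tau>0$ with $\tau\sup\|\omega\|\le1/4$. For $t'\in[t,t+\tau]$, the rotation $R(t)^\top\hat R(t')$ has angle at most $3/2<\pi/2$. Hence
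$$x^\top R(t)^\top\hat R(t')x\ge\cos(3/2)\|x\|^2,\qquad x\in\mathbb R^3.\tag{24}$$

Suppose the first inequality in (1) fails for every $\alpha$. Then there are paths, windows and solutions $\xi$, with unit initial norm, whose integrals tend to zero. Translate the windows to $[0,\tau]$. Along a subsequence, the solutions converge uniformly, the coefficients converge weak-$*$, and the initial attitudes converge. By (24), the limit $\bar R$ of $\hat R$ is invertible almost everywhere.

The limit solution has $\xi_R=\xi_p=0$, by Assumption 1. Its equations give, in turn,
$$0=\dot\xi_R=-\bar R\xi_{b_\omega},\qquad0=\dot\xi_p=\xi_v,\qquad0=\dot\xi_v=-\bar R\xi_{b_a}.$$
Thus $\xi=0$, contradicting its unit initial norm.

For the second inequality, take limits in the same way. Positivity of $Q_b$ and $Q_a$ gives $\chi_b=0$ and $\chi_v=0$. Then $\dot\chi_v=-\chi_p$ gives $\chi_p=0$, and positivity of $Q_\omega$ gives $\chi_R=0$. This is again a contradiction.

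Without bias states, neither argument uses (24). ∎

### D. Proof of Theorem 2

Constants below do not depend on the initial estimate, the bias or $\nu$. We reduce $\nu^*$ as needed.

**Bounds.** On $\mathcal F$, the estimate $\hat X$ lies in a fixed compact set and $\|\theta\|\le1+O(\nu)\le5/4$. After a jump, $\theta_y=\tilde p_y=0$ and $\mu\le1/4$, so any two jumps are separated by a flow. Since jumps leave $P$ unchanged, Lemmas 1 and 2 give $p_mI\le P\le p_MI$ along every solution. Consequently, on $\mathcal F$, the matrix $M$ is uniformly positive definite, and $F(\theta)$ and $E(\theta)$ are bounded and uniformly Lipschitz in $\theta$.

**Flows.** Let $\mathcal L=\|e\|_{P^{-1}}$. With noise, $\dot e=F(\theta)e+O(\nu)$. Moreover,
$$E(\theta)=E(\theta_y)+O(\nu)\le\tfrac12M+O(\nu)\le\tfrac34M.$$
By (9), there is $\lambda>0$ such that $\dot{\mathcal L}\le-2\lambda\mathcal L+O(\nu)$ almost everywhere. Since $\|\dot e\|=O(\mathcal L+\nu)$, there are $c_1,c_2>0$ with
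$$\dot{\mathcal L}\le-\lambda\mathcal L-c_1\|\dot e\|+c_2\nu.\tag{25}$$

**Jumps.** The set $\{e_y(v',b'):\|v'\|\le\bar v\}$ is closed and convex, and contains $e^\circ=e_y(v,b)$. Its element of least norm is $e^*=e_y(v^*,b^*)$. The projection inequality gives
$$\|e^\circ-e^*\|_{P^{-1}}^2\le\|e^\circ\|_{P^{-1}}^2-\|e^*\|_{P^{-1}}^2.\tag{26}$$
By (10),
$$e^+=(0,\ v-v^*,\ 0,\ b-b^*)+O(\nu)=e^\circ-e^*+O(\nu).$$
A jump that follows a flow starts in $\mathcal F$, where $e^\circ=e+O(\nu)$. For such a jump,
$$\mathcal L^+\le\mathcal L+c_3\nu.\tag{27}$$
For a jump at $(0,0)$, the bounds $\|\hat v\|\le\|\tilde v\|+\bar v$ and $\|\hat p\|\le\|\tilde p\|+\|p\|$ give $\|e^\circ\|=O(\|e\|+\nu)$. Hence $\mathcal L^+=O(\mathcal L+\nu)$ in that case.

**Separation of jumps.** On $\mathcal F$, the last entry of $\mu$ is $O(\|\theta_y\|)$. There is therefore $\delta_0>0$ such that every point of $\mathcal F\cap\mathcal J$ reached by a solution satisfies
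$$\|\theta_y\|\ge\delta_0,\qquad\|\tilde p_y\|\ge d,\qquad\text{or}\qquad\|\tilde v\|\ge3\bar v.$$
After any jump, $\theta$ and $\tilde p$ are $O(\nu)$, and $\|\tilde v\|\le2\bar v$. Put $\delta_1=\frac12\min\{\delta_0,d,\bar v\}$. For small $\nu^*$, the path of $e$ between consecutive jumps has length at least $\delta_1$. Also, $\|e\|\ge\delta_1$ at every jump that follows a flow.

**Conclusion.** Require $c_3\nu^*\le c_1\delta_1$. After the first jump, let $l$ be the length traveled by $e$ since the latest jump, and set
$$U=\mathcal L+\min\{c_1l,\ c_3\nu\}.$$
By (25), $\dot U\le-\lambda U+(c_2+\lambda c_3)\nu$ during flows. At each later jump, the second term drops from $c_3\nu$ to zero, so $U^+\le U$ by (27). Applying (25) before the first jump, and $\mathcal L^+=O(\mathcal L+\nu)$ at that jump, proves (11).

It follows that $\|\dot e\|$ is bounded along each solution, so jumps cannot accumulate and the state cannot escape in finite time. Every state either lies in $\mathcal J$ or can flow, so maximal solutions exist for all $t\ge0$. Finally, if $\gamma\nu^*<\delta_1$, then (11) gives $\|e\|<\delta_1$ after a finite time, and no further jump occurs. ∎

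### E. Proof of Theorem 3

Let $e_k$ and $P_k$ be the values at $t_k$ after the possible reset and before the update. For $\delta\le1$, these satisfy $\|\theta\|,\|\tilde p\|\le\delta$ and $\|\tilde v\|\le5\bar v$.

Suppose all corrections before $t_k$ satisfy $\|Kz\|\le1$. Between samples, $\theta$ is constant and $\dot e=A_\theta e$. Thus $\tilde X$, and hence $\hat X$, stays in a fixed compact set from the first update until $t_k$. By Lemma 2 with $\tau=T_m$, the process covariance accumulated over each interval lies between $q_mI$ and $q_MI$, for constants $q_m,q_M>0$.

Two consecutive outputs of $\dot\xi=A\xi$ determine $\xi$ through a uniformly bounded linear map. The Kalman covariance is at most the covariance of this estimator. Consequently $p_mI\le P_k\le p_MI$, with constants independent of $k$ and $\delta$. The next correction is then $O(\delta)$, and so has norm at most one for small $\delta$. By induction, these bounds hold for all $k$.

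Expanding $\tilde X^+=\tilde X\exp(-(Kz)^\wedge)$ and propagating, the error before the next possible reset is
$$F_ke_k+O(\delta\|e_k\|),\qquad F_k=\exp\big(A(t_{k+1}-t_k)\big)(I-K_kC).$$
The covariance recursion gives
$$F_kP_kF_k^\top\le P_{k+1}-q_mI\le(1-q_m/p_M)P_{k+1}.$$
By (26), the reset does not increase the weighted norm of the error. Therefore
$$\|e_{k+1}\|_{P_{k+1}^{-1}}\le\Big(\sqrt{1-q_m/p_M}+O(\delta)\Big)\|e_k\|_{P_k^{-1}},$$
which is a contraction for small $\delta^*$. Between samples the error is $O(\|e_k\|)$, and the exponential bound follows. A reset requires $\|e\|\ge\min\{\delta,3\bar v\}$, so only finitely many occur. ∎
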